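\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\newsiamthm{assumption}{Assumption}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\def\R{{\mathbb{R}}}
\def\S{{\mathbb{S}}}
\def\cL{{\mathcal{L}}}
\def\cM{{\mathcal{M}}}
\def\cP{{\mathcal{P}}}
\def\cQ{{\mathcal{Q}}}
\def\cW{{\mathcal{W}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Residue Diving: Finite Termination of ADMM on Exact Moment Relaxations and Strictly Feasible Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Hu, and Xia observed that the KKT residue of their augmented Lagrangian method (ALM) collapses in one iteration on moment relaxations of binary quadratic programs. They related this to a region of multipliers in which the method is locked at the solution. We show that the exact ALM can never enter that region from outside. We then prove that a proximal term, the one present in the alternating direction method of multipliers (ADMM), forces finite termination. On every Boolean moment relaxation with a strictly complementary rank-one solution, the proximal method with sufficiently large parameters reaches an exact KKT point from every starting point. The number of iterations has an explicit polynomial bound, and nothing is assumed about the limiting multiplier. We also establish the corresponding phenomenon for general convex sets. Under Slater's condition, the Douglas--Rachford method for two closed convex sets either terminates or converges Q-superlinearly. It always terminates if one of the sets is polyhedral, and this hypothesis cannot be dropped. In particular, it solves every strictly feasible linear matrix inequality exactly in finitely many steps.
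\end{abstract}

\section{Introduction}
Our subject is the semidefinite program (SDP)
\begin{equation}\label{msdp}
\begin{cases}
\min\limits_{S\in\S_n}&\langle D,S\rangle\\
\ \ \mathrm{s.t.}&S\in\cL,\\
&S\in\cM\coloneqq\{S\succeq0\mid\diag(S)=\mathbf 1\},
\end{cases}\tag{MSDP}
\end{equation}
which relaxes the minimization of a polynomial $f$ over $\{\pm1\}^q$. Rows and columns are indexed by a vector $v(x)$ of $n\ge2$ distinct square-free monomials $x^\alpha$, $\alpha\subseteq\{1,\ldots,q\}$. The subspace $\cL$ consists of the symmetric matrices whose $(\alpha,\beta)$ entry depends only on the symmetric difference $\alpha\triangle\beta$. We call $X$ a \emph{Gram matrix} of $g$ if $v(x)^{\intercal}Xv(x)=g(x)$ on $\{\pm1\}^q$, and $D$ is the Gram matrix of $f$ that lies in $\cL$. Taking all monomials of degree at most $d$ gives the moment-sum-of-squares (SOS) relaxation of order $d$. We study \eqref{msdp} when it has a strictly complementary rank-one solution.

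\begin{assumption}\label{ass}
For some $x^\star\in\{\pm1\}^q$ and $\delta>0$, the polynomial $f-f(x^\star)$ has a Gram matrix $X^\circ\succeq\delta P_s$, where $s=v(x^\star)$ and $P_s=I-ss^{\intercal}/n$.
\end{assumption}

Let $\cP$ and $\cQ$ be the orthogonal projectors onto $\cL$ and $\cL^\perp$. Given $S^0\in\cM$, $W^0\in\cL^\perp$, a penalty $\sigma>0$, and a proximal weight $\tau\ge0$, consider the iteration
\begin{equation}\label{iter}
\begin{aligned}
S^{k}&\in\argmin_{S\in\cM}\Big\{\langle D+W^{k-1},S\rangle+\frac\sigma2\|\cQ S\|^2+\frac\tau2\|\cP(S-S^{k-1})\|^2\Big\},\\
W^{k}&=W^{k-1}+\sigma\cQ S^{k}.
\end{aligned}
\end{equation}
For $\tau=0$, this is the projected augmented Lagrangian method (ALM) behind the solver \texttt{ManiDSDP} of Wang, Hu, and Xia \cite{WHX}. For $\tau=\sigma$, it is the two-block alternating direction method of multipliers (ADMM) with which they compare it \cite[Section~3.2]{WHX}. The intermediate cases are variants of the proximal method of multipliers \cite{RocALM}.

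On second-order relaxations of random binary quadratic programs (BQPs), the residue of \texttt{ManiDSDP} falls by about nine orders of magnitude in the last iteration. This behavior, also seen with the solver of \cite{WH}, is called \emph{residue diving} in \cite{WHX}. It is unexpected because the usual finite termination theory concerns polyhedral or sharp problems, whereas the optimal multipliers of \eqref{msdp} form a set with curved boundary. The explanation offered in \cite{WHX} is a locking theorem: near a strictly complementary multiplier, the subproblem returns $ss^{\intercal}$ exactly. Whether the multipliers ever get there, and after how many iterations, is left open. We settle the first question for the exact ALM and identify a mechanism that provably produces the dive.

The main results are the following.

$\bullet$ \emph{The exact ALM cannot reach the locking region.} For $\tau=0$, the multipliers converge to a strictly complementary one only if the initial multiplier is already strictly complementary (Proposition~\ref{prop:alm}). Even for $q=2$, the ALM fails to terminate from an open set of starting points, whatever the penalties (Example~\ref{ex:alm}).

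$\bullet$ \emph{The proximal term forces termination.} Under Assumption~\ref{ass} and explicit lower bounds on $\tau$ and $\sigma\tau$, iteration \eqref{iter} reaches an exact KKT point from every starting point (Theorem~\ref{thm:main}). The iteration bound is polynomial and involves no accuracy parameter. The result covers ADMM and all relaxation orders. If the linear part of $f$ is Gaussian, then with high probability exactness of the relaxation is the only hypothesis needed (Corollary~\ref{cor:random}).

$\bullet$ \emph{Diving is a general feature of strictly feasible problems.} For feasibility problems, ADMM is the Douglas--Rachford method \cite{EB,LM}. Let two closed convex sets be such that one meets the interior of the other. We prove that every orbit terminates or converges Q-superlinearly, and that every orbit terminates if either set is polyhedral (Theorem~\ref{thm:dr}). Without that hypothesis, termination can fail even in the plane (Example~\ref{ex:dr}). The theorem applies to all strictly feasible linear matrix inequalities and to any finite family of closed convex sets with a common interior point.

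The closest earlier results are of three kinds. First, the proximal point method terminates under sharpness conditions \cite{Fer,RocPPA}. For the ALM these must hold for the dual function, and Example~\ref{ex:alm} shows that a sharp primal solution is not enough. Second, Spingarn \cite{Spi} proved finite termination of his form of the Douglas--Rachford method for strictly feasible systems of linear inequalities. Bauschke, Dao, Noll, and Phan \cite{BDNP} extended this, under Slater's condition, to an affine subspace and a polyhedron, and to a hyperplane and an epigraph. Further special pairs of sets appear in \cite{BD}, and \cite{LFP} gives criteria that require nondegeneracy of the limit point. For general convex sets under Slater's condition, the best guarantee we know of is linear convergence \cite{BNP}. Third, ADMM for SDPs converges locally linearly when its limit is strictly complementary \cite{KJY}. Kang \cite{Kang} recently removed the hypothesis on the limit for exact Boolean relaxations, obtaining a linear rate after an entrance time that is not bounded there. His splitting projects onto the positive semidefinite cone, whereas \eqref{iter} keeps the unit diagonal in the subproblem. Our proof uses this difference.

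Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alm} treats the exact ALM. Section~\ref{sec:main} proves the termination bound for \eqref{iter}. Section~\ref{sec:dr} deals with general convex sets, and Section~\ref{sec:concl} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
The space $\S_n$ of symmetric matrices carries the trace inner product and the Frobenius norm $\|\cdot\|$. The Hadamard product is written $\circ$. By SDP duality, $S\in\cM$ minimizes $\langle G,\cdot\rangle$ over $\cM$ if and only if
\begin{equation}\label{eq:kkt}
X\coloneqq G-\Diag(z)\succeq0\quad\text{and}\quad XS=0\qquad\text{for some }z\in\R^n.
\end{equation}

Assumption~\ref{ass} is in force until the end of Section~\ref{sec:bound}. The substitution $x_i\mapsto x_i^\star x_i$ conjugates all matrices by $\Diag(s)$ and preserves $\cL$ and $\cM$. We may therefore take $s=\mathbf 1$, and we put $S^\star\coloneqq\mathbf 1\mathbf 1^{\intercal}$. Define
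\begin{equation}\label{eq:const}
\Phi\coloneqq\Tr(X^\circ),\qquad\rho\coloneqq\frac{\delta}{2\sqrt n},\qquad\kappa\coloneqq\frac\Phi\rho\ge2\sqrt n.
\end{equation}
Note that $\Phi$ is the mean of $f$ on the cube minus its minimum. So $\Phi$ is at most the sum $\bar\Phi$ of the absolute values of the nonconstant coefficients of $f$.

The Gram matrices of the zero polynomial form the space $\cL^\perp$. For $W\in\cL^\perp$, let
\[
X(W)\coloneqq D+W-\Diag\big((D+W)\mathbf 1\big).
\]
These are precisely the Gram matrices of $f-f(x^\star)$ that annihilate $\mathbf 1$, and
\begin{equation}\label{eq:gap}
\langle D+W,S-S^\star\rangle=\langle X(W),S\rangle\qquad\text{for all }S\in\cM.
\end{equation}
By \eqref{eq:kkt}, the set of optimal multipliers is
\[
\cW\coloneqq\{W\in\cL^\perp\mid X(W)\succeq0\}=\{W\in\cL^\perp\mid\langle D+W,S^\star-S\rangle\le0\ \ \forall S\in\cM\}.
\]
The \emph{locking region} $\cW^\circ$ consists of those $W\in\cW$ for which $X(W)$ has rank $n-1$. It is open in $\cL^\perp$, and it is the union of the locking neighborhoods of \cite[Section~6]{WHX}. We say that \eqref{iter} \emph{terminates within $K$ iterations} if $S^k=S^\star$ and $W^k=W^K\in\cW$ for all $k\ge K$.

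Along the iteration we write
\[
\Delta_k\coloneqq S^\star-S^k,\qquad M_k\coloneqq\cP\Delta_k,\qquad U_k\coloneqq\cQ\Delta_k.
\]
All three matrices have zero diagonal, and $W^k=W^{k-1}-\sigma U_k$. The gradient of the $k$-th subproblem at $S^k$ is
\begin{equation}\label{eq:G}
G_k\coloneqq D+W^k+\tau(M_{k-1}-M_k).
\end{equation}
Hence $S^k$ minimizes $\langle G_k,\cdot\rangle$ over $\cM$. In particular,
\begin{equation}\label{eq:Gpos}
\langle G_k,\Delta_k\rangle\ge0.
\end{equation}

We shall use the following standard fact twice.
\begin{lemma}\label{lem:fejer}
Let $F$ be a nonempty closed convex subset of a Euclidean space, and let $\mu\ge1$. Suppose that, for all $k\ge1$ and $y\in F$,
\[
\|z_k-y\|^2\le\|z_{k-1}-y\|^2-\|z_{k-1}-z_k\|^2,\qquad\dist(z_{k-1},F)\le\mu\|z_{k-1}-z_k\|.
\]
Then $z_k\to z_\infty\in F$, and $\|z_{k+i}-z_\infty\|\le2e^{-i/(2\mu^2)}\dist(z_k,F)$ for all $k,i\ge0$.
\end{lemma}
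\begin{proof}
Choosing $y$ nearest to $z_{k-1}$ gives $\dist(z_k,F)^2\le(1-\mu^{-2})\dist(z_{k-1},F)^2$. Choosing $y$ nearest to $z_k$ gives $\|z_m-z_k\|\le2\dist(z_k,F)$ for $m\ge k$. Both claims follow.
\end{proof}

\section{The exact ALM never enters the locking region}\label{sec:alm}
In this section $\tau=0$, and the penalty may change arbitrarily between iterations.

\begin{proposition}\label{prop:alm}
If some $W^k$ lies in $\cW^\circ$, or if $W^k$ converges to a point of $\cW^\circ$, then $W^0\in\cW^\circ$.
\end{proposition}
\begin{proof}
Since $\cW^\circ$ is open, we may assume that $W^k\in\cW^\circ$ for some $k\ge1$. By \eqref{eq:G}, $S^k$ minimizes $\langle D+W^k,\cdot\rangle$ over $\cM$. By \eqref{eq:gap}, the only minimizer is $S^\star$. Thus $U_k=0$ and $W^{k-1}=W^k$. Backward induction completes the proof.
\end{proof}

The finite termination statement in the locking theorem of \cite{WHX} assumes exact subproblem solutions and convergence to a point of $\cW^\circ$. It therefore applies only to runs that are locked from the first exact step. Termination on the boundary of $\cW$ cannot be relied on either.

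\begin{example}\label{ex:alm}
Let $f=-4(x_1+x_2)$ and $v=(x_2,1,x_1,x_1x_2)$. Let $X_t$ be the Laplacian of the cycle through these four monomials, in this order, with edge weights $1,\,1+t,\,1,\,1-t$. Every $X_t$ is a Gram matrix of $f+8$, and $X_0\succeq2P_s$. So Assumption~\ref{ass} holds.

The matrix $X_{\sqrt2}$ annihilates $\mathbf 1$ and $u=(0,1,\sqrt2,1+\sqrt2)^{\intercal}$. It is a positively weighted path Laplacian minus a rank-one matrix, so it has at least two positive eigenvalues. Hence $X_{\sqrt2}=X(\overline W)$ for some $\overline W\in\cW$. For every $W\in\cW$ in a small ball around $\overline W$, the kernel of $X(W)$ lies in the span of $\mathbf 1$ and a vector $u'$ with four distinct entries. If $S\in\cM$ has its range in this span, then
\[
S=a\mathbf 1\mathbf 1^{\intercal}+b(\mathbf 1u'^{\intercal}+u'\mathbf 1^{\intercal})+cu'u'^{\intercal},\qquad a+2bu_i'+c(u_i')^2=1\quad(i=1,\ldots,4),
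\]
which forces $S=S^\star$.

Now start in this ball at $W^0\notin\cW$. Such points form a nonempty open set, because $u^{\intercal}X_tu<0$ for $t>\sqrt2$. By \eqref{eq:Gpos}, $\langle W^{k-1}-W^k,W^k-\overline W\rangle\ge0$, so the multipliers stay in the ball. If $k$ were the first index with $W^k\in\cW$, then $S^k=S^\star$ and $W^{k-1}=W^k$, a contradiction. Thus the ALM never terminates.
\end{example}

\section{Finite termination with a proximal term}\label{sec:main}
We now keep $\sigma$ and $\tau$ fixed, and we require
\begin{equation}\label{eq:param}
7n\Phi\le\tau\le\sigma,\qquad\omega\coloneqq\sqrt{\sigma\tau}\ge\frac{336\,n\Phi^2}{\delta}=168\sqrt n\,\kappa\Phi.
\end{equation}
For ADMM this reduces to $\sigma\ge336\,n\Phi^2/\delta$. One may also fix the computable weight $\tau=7n\bar\Phi$ and take $\sigma$ large. The starting point enters the bounds through
\[
R\coloneqq\|W^0\|+\Phi+\omega\|S^0-S^\star\|\le\|W^0\|+\Phi+2n\omega.
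\]

\subsection{The feasible set seen from a rank-one point}
The rank-one matrices are the vertices of $\cM$ \cite{LP}. The next lemma collects the geometric facts we need about the vertex $S^\star$. Part (iii) bounds the curvature of $\cM$. Part (ii) is what allows the proximal term to overcome that curvature.

\begin{lemma}\label{lem:geom}
Let $S,S'\in\cM$, $\Delta=S^\star-S$, and $\Delta'=S^\star-S'$. Then:
\begin{enumerate}[(i)]
\item $\langle X^\circ,S\rangle\ge\rho\|\Delta\|$;
\item $0\le\langle\Delta,\Delta'\rangle\le n\langle\cP\Delta,\cP\Delta'\rangle$;
\item if $S'$ minimizes $\langle G,\cdot\rangle$ over $\cM$ and the off-diagonal entries of $G$ are at most $\Gamma$, then $\langle G,\Delta\rangle\le\Gamma\langle\Delta,\Delta'\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $S$ as the matrix of inner products of $n$ unit vectors, and subtract their mean to obtain vectors $e_\alpha$. Then $\sum_\alpha\|e_\alpha\|^2=\langle P_s,S\rangle$ and
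\[
0\le\Delta_{\alpha\beta}=\tfrac12\|e_\alpha-e_\beta\|^2\le\|e_\alpha\|^2+\|e_\beta\|^2.
\]
Hence $\|\Delta\|\le2\sqrt n\,\langle P_s,S\rangle$, which gives (i).

The projector $\cP$ averages the entries over each class of positions with a common value of $\alpha\triangle\beta$. A class has at most one position in each row, hence at most $n$ positions. Its contribution to $\langle\cP\Delta,\cP\Delta'\rangle$ is the product of the class sums of $\Delta$ and $\Delta'$ divided by its size. All entries are nonnegative, so (ii) follows.

By the Schur product theorem, $S\circ S'=S'-\Delta+\Delta\circ\Delta'$ belongs to $\cM$. Comparing it with the minimizer $S'$ gives $\langle G,\Delta\rangle\le\langle G,\Delta\circ\Delta'\rangle$. The matrix $\Delta\circ\Delta'$ is entrywise nonnegative with zero diagonal, and (iii) follows.
\end{proof}

\subsection{Entrance time and a linear rate}
Let $W^\circ\in\cL^\perp$ have the off-diagonal entries of $\cQ X^\circ$ and the diagonal of $W^0$. Then $X(W^\circ)=X^\circ$, and every $W^k-W^\circ$ has zero diagonal. By \eqref{eq:gap} and Lemma~\ref{lem:geom}(i),
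\begin{equation}\label{eq:sharp}
\langle D+W^\circ,S^\star-S\rangle\le-\rho\|S^\star-S\|\qquad\text{for all }S\in\cM.
\end{equation}
Set
\[
Z_k\coloneqq W^k+\omega M_k,\qquad H_k\coloneqq Z_{k-1}-Z_k=\sigma U_k+\omega(M_{k-1}-M_k).
\]
For any $W\in\cL^\perp$, splitting into components in $\cL^\perp$ and $\cL$ gives
\begin{align}
\langle H_k,Z_k-W\rangle&=\sigma\langle G_k-D-W,\Delta_k\rangle,\label{eq:id1}\\
G_k-D-W&=\cQ(Z_k-W)+(\tau/\omega)\cP H_k.\label{eq:id2}
\end{align}
If $W\in\cW$, then \eqref{eq:id1} is nonnegative by \eqref{eq:Gpos}. Since $\tau\le\omega$, we obtain
\begin{equation}\label{eq:fejer}
\|G_k-D-W\|^2\le\|Z_k-W\|^2+\|H_k\|^2\le\|Z_{k-1}-W\|^2\qquad(W\in\cW).
\end{equation}
For $W=W^\circ$, \eqref{eq:sharp} gives the stronger bound
\begin{equation}\label{eq:strict}
\langle H_k,Z_k-W^\circ\rangle=\sigma\langle G_k-D-W^\circ,\Delta_k\rangle\ge\sigma\rho\|\Delta_k\|.
\end{equation}

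\begin{lemma}\label{lem:enter}
There is an index $k_1\le1+n\kappa R^2/(2\Phi^2)$ such that $\|Z_k-W^\circ\|\le6\Phi$ for all $k\ge k_1$. For $k>k_1$, the off-diagonal entries of $G_k$ are at most $7\Phi$.
\end{lemma}
\begin{proof}
We have $\|Z_0-W^\circ\|\le R$. By \eqref{eq:strict}, the quantity $\|Z_k-W^\circ\|^2$ drops by at least $2\sigma\rho\|\Delta_k\|$ at step $k$. Thus $\sum_{k\ge1}\|\Delta_k\|\le R^2/(2\sigma\rho)$. As $\omega\le\sigma$, some $k=k_1\ge1$ in the stated range satisfies
\[
\|\Delta_k\|\le\frac{\Phi}{\omega n}\le\frac12.
\]
Let $X\succeq0$ be the matrix given by \eqref{eq:kkt} for the pair $(G_k,S^k)$. The matrix $I-S^\star$ lies in $\cL$, has zero diagonal, and is entrywise nonpositive. Moreover, $\langle D,I-S^\star\rangle=\Phi$. Therefore
\begin{align*}
\Tr(X)=\langle X,I-S^k\rangle&=\langle G_k,I-S^\star\rangle+\langle X,\Delta_k\rangle\\
&=\Phi+\tau\langle\Delta_{k-1}-\Delta_k,I-S^\star\rangle+\langle X,\Delta_k\rangle\\
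&\le\Phi+\tau n\|\Delta_k\|+\tfrac12\Tr(X).
\end{align*}
Hence $\|X\|\le\Tr(X)\le4\Phi$. The matrix $G_k-D-W^\circ$ is the off-diagonal part of $X-X^\circ$, and its projection onto $\cL^\perp$ is $W^k-W^\circ$. So $\|W^k-W^\circ\|\le5\Phi$ and $\|Z_k-W^\circ\|\le6\Phi$. Both assertions now follow from \eqref{eq:fejer}, since $D+W^\circ$ agrees with $X^\circ$ off the diagonal.
\end{proof}

\begin{lemma}\label{lem:linear}
The sequences $Z_k$ and $W^k$ converge to some $W^\infty\in\cW$. With $T\coloneqq722\kappa^2$,
\begin{equation}\label{eq:linear}
\|Z_{k+i}-W^\infty\|\le2e^{-i/T}\|Z_k-W^\infty\|\qquad\text{for all }k\ge k_1,\ i\ge0.
\end{equation}
Moreover, $\|\Delta_k\|$ decays geometrically.
\end{lemma}
\begin{proof}
Let $k>k_1$. By \eqref{eq:strict} and Lemma~\ref{lem:enter},
\begin{equation}\label{eq:DeltaH}
\sigma\|\Delta_k\|\le6\kappa\|H_k\|.
\end{equation}
Let $S\in\cM$ and $\Delta=S^\star-S$. Using \eqref{eq:G}, Lemma~\ref{lem:geom}(iii), and $\sigma\ge42\kappa\Phi$, we get
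\[
\langle D+W^k,\Delta\rangle\le\big(7\Phi\|\Delta_k\|+\|H_k\|\big)\|\Delta\|\le2\|H_k\|\,\|\Delta\|.
\]
Together with \eqref{eq:sharp}, this shows that
\[
\frac{\rho W^k+2\|H_k\|W^\circ}{\rho+2\|H_k\|}\in\cW.
\]
This point is within $12\kappa\|H_k\|$ of $W^k$, and $\|Z_k-W^k\|\le6\kappa\|H_k\|$ by \eqref{eq:DeltaH}. Thus $\dist(Z_{k-1},\cW)\le19\kappa\|H_k\|$. Now apply Lemma~\ref{lem:fejer}, note that $W^k=\cQ Z_k$, and use \eqref{eq:DeltaH} for the last assertion.
\end{proof}

\subsection{The termination bound}\label{sec:bound}
The proof sets two facts against each other. Strict complementarity makes all late multiplier steps correlate with one fixed direction. The proximal term makes suitable averages of these steps, taken at well-separated times, almost orthogonal or obtuse to one another. As in the classical analysis of the perceptron, only boundedly many nonzero vectors can have both properties.

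\begin{theorem}[Finite termination]\label{thm:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:param} hold. Then, for every $S^0\in\cM$ and $W^0\in\cL^\perp$, iteration \eqref{iter} terminates within
\[
\frac{n\kappa R^2}{2\Phi^2}+C\kappa^4\log\kappa
\]
iterations, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Put $\theta\coloneqq1/(12\kappa)$ and
\begin{equation}\label{eq:F}
F_k\coloneqq G_k-D-W^\infty=\sigma\sum_{i>k}U_i+\tau(M_{k-1}-M_k).
\end{equation}
All series in this proof converge absolutely by Lemma~\ref{lem:linear}. By \eqref{eq:fejer},
\begin{equation}\label{eq:Fbound}
\|F_k\|\le\|Z_{k-1}-W^\infty\|.
\end{equation}

\emph{Step 1: a common direction.} Lemma~\ref{lem:enter} gives $\|W^\infty-W^\circ\|\le6\Phi$ and $\|Z_{k_1}-W^\infty\|\le12\Phi$. So there is $k_2>k_1$ with $k_2=k_1+O(T\log\kappa)$ such that $\|F_k\|\le\rho/2$ for all $k\ge k_2$. For these $k$, \eqref{eq:strict} gives
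\[
\langle W^\infty-W^\circ,U_k\rangle=\langle G_k-D-W^\circ,\Delta_k\rangle-\langle F_k,\Delta_k\rangle\ge\tfrac\rho2\|\Delta_k\|.
\]
Thus $E\coloneqq(W^\infty-W^\circ)/(6\Phi)$ satisfies $\|E\|\le1$ and $\langle E,U_k\rangle\ge\theta\|\Delta_k\|$. For $J\ge k_2$, define
\[
V_J\coloneqq\sum_{l\ge2}\binom l2U_{J+l},\qquad N_J\coloneqq\sum_{l\ge2}\binom l2\|\Delta_{J+l}\|.
\]
Then
\begin{equation}\label{eq:pointed}
\|V_J\|\le N_J,\qquad\langle E,V_J\rangle\ge\theta N_J.
\end{equation}

\emph{Step 2: separated times.} Let $j,k>k_1$. By \eqref{eq:Gpos} and Lemma~\ref{lem:geom}(iii),
\[
\langle F_j-F_k,\Delta_k\rangle=\langle G_j-G_k,\Delta_k\rangle\le7\Phi\langle\Delta_j,\Delta_k\rangle.
\]
We use this for $j\le k$, and the Cauchy--Schwarz inequality for $j>k$. Since $\langle\Delta_j,\Delta_k\rangle\ge0$, in both cases
\begin{equation}\label{eq:pair}
\langle F_j,\Delta_k\rangle\le7\Phi\langle\Delta_j,\Delta_k\rangle+\|F_{\max\{j,k\}}\|\,\|\Delta_k\|.
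\end{equation}
Collecting coefficients in \eqref{eq:F} gives
\[
\sum_{l\ge1}lF_{J+l}=\sigma V_J+\tau\sum_{l\ge0}M_{J+l}.
\]
Multiply \eqref{eq:pair} for $j=J+l$ by $l$ and sum over $l$. Lemma~\ref{lem:geom}(ii) gives $\langle M_{J+l},\Delta_k\rangle\ge\langle\Delta_{J+l},\Delta_k\rangle/n$, and so
\begin{equation}\label{eq:sum}
\sigma\langle V_J,U_k\rangle\le\sum_{l\ge0}\Big(7\Phi l-\frac\tau n\Big)\langle\Delta_{J+l},\Delta_k\rangle+\|\Delta_k\|\sum_{l\ge1}l\,\|F_{\max\{J+l,k\}}\|.
\end{equation}
In the first sum, the terms with $l\le1$ are nonpositive because $\tau\ge7n\Phi$. For $l\ge2$, the inequality $ab\le a^2+b^2/4$ and \eqref{eq:param} give
\[
7\Phi l-\frac\tau n\le\frac{49n\Phi^2}{\tau}\cdot\frac{l^2}4\le\frac{\sigma\theta^2}{4}\binom l2.
\]
Hence the first sum is at most $\sigma\theta^2N_J\|\Delta_k\|/4$.

For the second sum, note that
\[
\|Z_{J+2}-W^\infty\|=\Big\|\omega M_{J+2}+\sigma\sum_{i>J+2}U_i\Big\|\le\sigma N_J.
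\]
By \eqref{eq:linear} and \eqref{eq:Fbound}, $\|F_{J+l}\|\le2\sigma N_Je^{-(l-3)/T}$ for $l\ge3$. Choose an integer $L\ge3$ with $L=O(T\log\kappa)$ such that
\[
2\sum_{l\ge1}l\,e^{-(\max\{l,L\}-3)/T}\le\frac{\theta^2}4.
\]
For $k\ge J+L$, inequality \eqref{eq:sum} then yields $\langle V_J,U_k\rangle\le\theta^2N_J\|\Delta_k\|/2$. Consequently,
\begin{equation}\label{eq:obtuse}
\langle V_J,V_K\rangle\le\frac{\theta^2}2N_JN_K\qquad\text{whenever }J\ge k_2,\ K\ge J+L.
\end{equation}

\emph{Step 3: counting.} Suppose that $N_J>0$ for the $m$ indices $J=k_2+iL$, $0\le i<m$. Let $V$ be the sum of the $m$ matrices $V_J/N_J$. By \eqref{eq:pointed} and \eqref{eq:obtuse},
\[
m^2\theta^2\le\langle E,V\rangle^2\le\|V\|^2\le m+\frac{m^2\theta^2}2.
\]
Thus $m\le2/\theta^2$, and $N_J=0$ for some $J\le k_2+2L/\theta^2=k_1+O(\kappa^4\log\kappa)$. This means that $S^k=S^\star$ for all $k\ge J+2$. From then on the multiplier is constant, so it equals $W^\infty\in\cW$.
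\end{proof}

\begin{remark}
The proof applies without change to multi-block relaxations, such as those of the sparse BQPs in \cite{WHX}. One works in the space of block-diagonal matrices of total size $n$, with blocks of size at least two, and defines $S^\star$ and $P_s$ block by block. Lemma~\ref{lem:geom} remains valid there.
\end{remark}

\subsection{Random BQPs}
Kang \cite{Kang} showed that strict complementarity is generic among exact Boolean relaxations. A quantitative version removes $\delta$ from the iteration bound.

\begin{corollary}\label{cor:random}
Consider the relaxation of order $d\ge1$ for $f_c(x)=g(x)+c^{\intercal}x$, where $g$ is a fixed polynomial of degree at most $2d$ and $c\sim\mathcal N(0,I_q)$. Let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, either the relaxation is not exact, or Assumption~\ref{ass} holds with $\delta=\varepsilon/(4qn)$. In the latter case, ADMM with $\sigma=336\,n\bar\Phi^2/\delta$, $S^0=I$, and $W^0=0$ terminates within a number of iterations polynomial in $n$, $\bar\Phi$, and $1/\varepsilon$.
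\end{corollary}
\begin{proof}
Call a polynomial SOS if it has a positive semidefinite Gram matrix. For $y\in\{\pm1\}^q$, let $K_y$ be the set of $c$ for which $f_c-f_c(y)$ is SOS. Since $I$ is strictly feasible for \eqref{msdp}, the relaxation is exact if and only if $c\in\bigcup_yK_y$. Distinct sets $K_y$ meet in null sets.

Put $\gamma=\varepsilon/(2q)$. We have
\begin{equation}\label{eq:shift}
f_c(x)-f_c(y)=f_{c+\gamma y}(x)-f_{c+\gamma y}(y)+\gamma\sum_{i=1}^q(1-y_ix_i),
\end{equation}
and $1-y_ix_i=(1-y_ix_i)^2/2$ on the cube. Hence $K_y-\gamma y\subseteq K_y$. Shifting the Gaussian density gives
\[
\mathbb P(c\in K_y-\gamma y)=\mathbb E\big[\mathbf 1_{K_y}(c)\,e^{\gamma c^{\intercal}y-\gamma^2q/2}\big]\ge\mathbb E\big[\mathbf 1_{K_y}(c)\,(1-\gamma\|c\|_1-\gamma^2q/2)\big].
\]
Summing over $y$, the sets $K_y\setminus(K_y-\gamma y)$ have total probability at most $\gamma q+\gamma^2q/2\le\varepsilon$.

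Suppose now that $c\in K_y-\gamma y$, and normalize $y=\mathbf 1$. For $|\alpha|\le d$, the function $\sum_{i\in\alpha}(1-x_i)-(1-x^\alpha)$ is nonnegative and depends on at most $d$ variables. It is therefore the square of a multilinear polynomial of degree at most $d$. Summing over $\alpha$ shows that
\[
n\sum_{i=1}^q(1-x_i)-\frac12\sum_{|\alpha|\le d}(1-x^\alpha)^2
\]
is SOS. The polynomial $\sum_\alpha(1-x^\alpha)^2$ has the Laplacian of a star as a Gram matrix, and this Laplacian dominates $P_s$. By \eqref{eq:shift}, Assumption~\ref{ass} holds with $\delta=\gamma/(2n)$. The last assertion follows from Theorem~\ref{thm:main} and $\delta\le\Phi\le\bar\Phi$.
\end{proof}

After conditioning on the quadratic part, the corollary applies to the dense random BQPs of \cite{WHX}. It makes no claim about how often their relaxations are exact.

\section{Finite termination under Slater's condition}\label{sec:dr}
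Assumption~\ref{ass} is Slater's condition for the problem of finding a certificate for $x^\star$. We now show that strict feasibility produces a dive for arbitrary convex sets, where no analogue of Lemma~\ref{lem:geom}(ii) is available.

Let $A$ and $B$ be closed convex subsets of a finite-dimensional Euclidean space, with metric projections $\Pi_A$ and $\Pi_B$. The Douglas--Rachford method is
\begin{equation}\label{eq:dr}
a_k=\Pi_A(z_{k-1}),\qquad b_k=\Pi_B(2a_k-z_{k-1}),\qquad z_k=z_{k-1}-a_k+b_k.
\end{equation}
Points of $A\cap B$ are fixed, and we say that an orbit \emph{terminates} if some $z_k$ lies in $A\cap B$. The vectors $u_k\coloneqq z_{k-1}-a_k$ and $v_k\coloneqq a_k-u_k-b_k$ are outer normals to $A$ at $a_k$ and to $B$ at $b_k$, respectively. They satisfy
\begin{equation}\label{eq:abuv}
a_k=z_k+v_k,\qquad b_k=z_k-u_k,\qquad h_k\coloneqq z_{k-1}-z_k=u_k+v_k=a_k-b_k.
\end{equation}
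Consequently, for every point $y$,
\begin{equation}\label{eq:energy}
\langle h_k,z_k-y\rangle=\langle u_k,a_k-y\rangle+\langle v_k,b_k-y\rangle.
\end{equation}
The same computation for differences, together with the monotonicity of normal cones, gives
\begin{equation}\label{eq:mono}
\langle h_k-h_{k+1},h_{k+1}\rangle=\langle u_k-u_{k+1},a_k-a_{k+1}\rangle+\langle v_k-v_{k+1},b_k-b_{k+1}\rangle\ge0.
\end{equation}

\subsection{A rotation lemma}
Near the limit of an orbit, both sets look like cones. For cones, \eqref{eq:energy} vanishes when $y$ is the apex, so the orbit can approach the apex only by turning around it. Slater's condition, however, confines the orbit to a half-space. The next lemma shows that these two facts are incompatible. Its monotone quantity $\lambda_j$ is a discrete form of the Rayleigh quotient used in logarithmic convexity arguments for evolution equations.

\begin{lemma}\label{lem:rot}
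Let $w_0,w_1,\ldots$ be vectors and $g_j\coloneqq w_{j-1}-w_j$. Suppose that there are a vector $e$ and a constant $C$ such that, for all $j\ge1$:
\begin{enumerate}[(a)]
\item $\langle g_j,w_j\rangle=0$ and $\langle g_j,g_{j+1}\rangle\ge\|g_{j+1}\|^2$;
\item $\sum_{i\ge j}\|w_i\|\le C\|w_j\|$;
\item $\langle e,g_j\rangle\ge0$ and $\|w_j\|\le\langle e,g_j+g_{j+1}\rangle$.
\end{enumerate}
Then $w_1=0$.
\end{lemma}
\begin{proof}
Suppose that $w_1\ne0$. If $w_{j+1}=0$ for some $j\ge1$, then $g_{j+1}=w_j$, and (a) gives $w_j=0$. Hence $w_j\neq0$ for all $j\ge1$. Define
\[
\lambda_j\coloneqq\frac{\|g_j\|^2}{\|w_j\|^2},\qquad r_j\coloneqq g_j-g_{j+1}+\lambda_{j+1}w_{j+1}.
\]
By (a), we have $\|w_j\|^2=\|w_{j+1}\|^2+\|g_{j+1}\|^2$ and
\begin{gather*}
\|g_j-g_{j+1}\|^2\le\|g_j\|^2-\|g_{j+1}\|^2,\\
\langle g_j-g_{j+1},w_{j+1}\rangle=-\langle g_j,g_{j+1}\rangle\le-\|g_{j+1}\|^2.
\end{gather*}
Expanding the square, we find
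\[
\|r_j\|^2\le\|g_j\|^2-(1+\lambda_{j+1})\|g_{j+1}\|^2=(\lambda_j-\lambda_{j+1})\|w_j\|^2.
\]
So $\lambda_j$ is nonincreasing, hence convergent, and $r_j=o(\|w_j\|)$. Summing and using (b) gives
\[
g_J+\sum_{j>J}\lambda_jw_j=\sum_{j\ge J}r_j=o(\|w_J\|)\qquad\text{as }J\to\infty.
\]
By (c), $\langle e,w_j\rangle=\sum_{i>j}\langle e,g_i\rangle\ge0$. Taking inner products with $e$ therefore gives $0\le\langle e,g_J\rangle\le o(\|w_J\|)$. The second part of (c) now reads $\|w_J\|\le o(\|w_J\|)$, a contradiction.
\end{proof}

\subsection{Superlinear convergence and termination}

\begin{theorem}[Diving under Slater's condition]\label{thm:dr}
Suppose that $A\cap\operatorname{int}B\ne\emptyset$ or $B\cap\operatorname{int}A\ne\emptyset$. Then every orbit of \eqref{eq:dr} converges to a point $z_\infty\in A\cap B$, and:
\begin{enumerate}[(i)]
\item either it terminates, or $\|z_{k+1}-z_\infty\|/\|z_k-z_\infty\|\to0$;
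\item if $A$ or $B$ is polyhedral, it terminates.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar x\in A\cap B$ be the center of a closed ball of radius $r>0$ contained in one of the two sets. Let $\nu_k$ be the normal belonging to that set, so $\nu_k=u_k$ for $A$ and $\nu_k=v_k$ for $B$. Constants in this proof may depend on the orbit.

We first derive the known linear rate (cf.\ \cite{BNP}) in the form we need. For $y\in A\cap B$, \eqref{eq:energy} is nonnegative, so $\|z_k-y\|^2\le\|z_{k-1}-y\|^2-\|h_k\|^2$. For $y=\bar x$, it gives
\begin{equation}\label{eq:slater}
r\|\nu_k\|\le\langle h_k,z_k-\bar x\rangle.
\end{equation}
The orbit is bounded, so $u_k$ and $v_k$ are $O(\|h_k\|)$. If the ball lies in $B$, then $(ra_k+\|h_k\|\bar x)/(r+\|h_k\|)\in A\cap B$, because $a_k=b_k+h_k$. If it lies in $A$, the same holds with $b_k$ in place of $a_k$. Hence $\dist(z_{k-1},A\cap B)=O(\|h_k\|)$, and Lemma~\ref{lem:fejer} applies. After a translation, $z_\infty=0\in A\cap B$ and
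\begin{equation}\label{eq:drlin}
\|z_{k+i}\|\le2e^{-i/C}\|z_k\|,\qquad\|z_k\|\le C\|h_{k+1}\|.
\end{equation}
By \eqref{eq:abuv}, we also have
\[
\|u_{k+1}\|=\dist(z_k,A)\le\|v_k\|,\qquad\|v_{k+1}\|=\dist(z_k-2u_{k+1},B)\le\|u_k\|+2\|u_{k+1}\|.
\]
Whichever set contains the ball, it follows that
\begin{equation}\label{eq:two}
\|z_k\|\le3C\big(\|\nu_k\|+\|\nu_{k+1}\|\big).
\end{equation}
From now on, assume that the orbit does not terminate, so that $z_k\ne0$ for all $k$.

To prove (i), we first claim that
\begin{equation}\label{eq:lossless}
\langle h_k,z_k\rangle=o(\|z_{k-1}\|^2).
\end{equation}
Divided by $\|z_{k-1}\|$, the pairs $(a_k,u_k)$ are bounded. Let $(a,u)$ be a cluster point. Since $a_k\to0$, the vector $u$ is normal to $A$ at $0$. So $\langle u,a_k\rangle\le0$ for all $k$, and hence $\langle u,a\rangle\le0$. On the other hand, $\langle u_k,a_k\rangle\ge0$. Thus $\langle u_k,a_k\rangle=o(\|z_{k-1}\|^2)$. The same holds for $\langle v_k,b_k\rangle$, and \eqref{eq:energy} with $y=0$ proves the claim.

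Suppose that $\|z_{k+1}\|\ge c\|z_k\|$ for some $c>0$ and infinitely many $k$. By a diagonal argument, the limits
\[
w_j\coloneqq\lim_k\frac{z_{k+j}}{\|z_k\|},\qquad j\ge0,
\]
exist along a subsequence of these $k$, and $\|w_1\|\ge c$. Condition (a) of Lemma~\ref{lem:rot} follows from \eqref{eq:lossless} and \eqref{eq:mono}, and condition (b) follows from \eqref{eq:drlin}. Condition (c) follows from \eqref{eq:slater} and \eqref{eq:two}, with $e=-(3C/r)\bar x$. Hence $w_1=0$, a contradiction. This proves (i).

For (ii), we show that superlinear convergence is impossible. Denote by $(x_k,\xi_k)$ the point and normal belonging to the polyhedral set, and by $(y_k,\zeta_k)$ those belonging to the other set. Put $\epsilon=1$ if the polyhedral set is $A$, and $\epsilon=-1$ otherwise. Then \eqref{eq:abuv} becomes
\begin{equation}\label{eq:sym}
x_k=z_k+\epsilon\zeta_k,\qquad y_k=z_k-\epsilon\xi_k,\qquad z_{k-1}-z_k=\xi_k+\zeta_k.
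\end{equation}
Near $0$, the polyhedron coincides with a closed convex cone $K$. So, for large $k$, $x_k\in K$ and $\xi_k$ lies in the polar cone $K^\circ$. Any limit $\zeta$ of positive multiples of $\zeta_k$ along a subsequence is normal to the other set at $0$. Therefore
\begin{equation}\label{eq:normal}
\langle\zeta,y_j\rangle\le0\qquad\text{for all }j.
\end{equation}

Suppose that $\|\zeta_k\|/\|z_k\|\to\infty$ and $\zeta_k/\|\zeta_k\|\to\zeta$ along a subsequence. Then $\epsilon\zeta=\lim x_k/\|\zeta_k\|\in K$. With \eqref{eq:normal}, this gives
\[
\langle\zeta,z_j\rangle\le\epsilon\langle\zeta,\xi_j\rangle\le0\qquad\text{for all large }j.
\]
In particular, $|\langle\zeta,\xi_j\rangle|\le\|z_j\|$. Hence $\langle\zeta,\zeta_k\rangle=\langle\zeta,z_{k-1}-z_k-\xi_k\rangle\le2\|z_k\|$, which contradicts the choice of the subsequence. We conclude that $\zeta_k=O(\|z_k\|)$.

Now pass to a subsequence along which $z_k/\|z_k\|\to\xi$ and $\zeta_k/\|z_k\|\to\zeta$. By (i), both $z_{k+1}$ and $\zeta_{k+1}$ are $o(\|z_k\|)$. So \eqref{eq:sym} gives
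\[
\frac{\xi_{k+1}}{\|z_k\|}\to\xi\in K^\circ,\qquad\frac{y_{k+1}}{\|z_k\|}\to-\epsilon\xi,\qquad\frac{x_k}{\|z_k\|}\to\xi+\epsilon\zeta\in K.
\]
The second limit and \eqref{eq:normal} yield $\epsilon\langle\xi,\zeta\rangle\ge0$. The other two then yield
\[
0\ge\langle\xi,\xi+\epsilon\zeta\rangle\ge1.
\]
This contradiction proves (ii).
\end{proof}

\begin{corollary}\label{cor:dr}
In each of the following cases, the Douglas--Rachford method terminates from every starting point:
\begin{enumerate}[(i)]
\item $B$ is the positive semidefinite cone, and $A$ is an affine subspace or a polyhedron containing a positive definite matrix;
\item $B=B_1\times\cdots\times B_m$ for closed convex sets $B_i$ with a common interior point, and $A$ is the diagonal subspace $\{(x,\ldots,x)\}$;
\item Assumption~\ref{ass} holds, the ambient space is $\{X\in\S_n\mid Xs=0\}$, $B$ is its cone of positive semidefinite matrices, and $A$ is its affine subspace of Gram matrices of $f-f(x^\star)$.
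\end{enumerate}
\end{corollary}
\begin{proof}
In each case $A$ is polyhedral and meets the interior of $B$.
\end{proof}

Part (ii) extends Spingarn's theorem \cite{Spi} from half-spaces to arbitrary closed convex sets. Part (iii) produces an exact SOS certificate for a given $x^\star$ after finitely many eigenvalue decompositions, with no parameter to choose.

The following example shows that the second alternative in Theorem~\ref{thm:dr}(i) does occur.

\begin{example}\label{ex:dr}
Let $t_0=1$ and $t_k=10^{-k}t_{k-1}$. For $k\ge1$, define vectors in $\R^2$ by
\begin{align*}
a_k&=(t_{k-1}-2t_k,\,-t_k),&u_k&=(2t_k,\,t_{k-1}+t_k),\\
b_k&=(-t_k,\,-t_{k-1}),&v_k&=(t_{k-1}-3t_k,\,-2t_k).
\end{align*}
Let $A=\bigcap_k\{x\mid\langle u_k,x-a_k\rangle\le0\}$ and $B=\bigcap_k\{x\mid\langle v_k,x-b_k\rangle\le0\}$. Both $\langle u_k,a_k\rangle$ and $\langle v_k,b_k\rangle$ are at least $5t_k^2$. For $j>k$, both $\langle u_k,a_j\rangle$ and $\langle v_k,b_j\rangle$ are at most $2t_k^2$. For $j<k$, both are at most
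\[
t_{k-1}t_{j-1}\big(2\cdot10^{-k}-0.7\cdot10^{-j}\big)<0.
\]
Hence $a_k\in A$ with normal $u_k$, and $b_k\in B$ with normal $v_k$. The disc of radius $1/2$ around $(-1,-1)$ lies in both sets, since every $\langle u_k,\cdot\rangle$ and $\langle v_k,\cdot\rangle$ is negative on it. Finally,
\[
a_k+u_k=(t_{k-1},t_{k-1}),\qquad a_k-u_k=b_k+v_k,\qquad b_k+u_k=(t_k,t_k).
\]
So $z_k=(t_k,t_k)$ is an orbit of \eqref{eq:dr}, and it never terminates.
\end{example}

\section{Conclusions and future work}\label{sec:concl}
The locking region of a rank-one solution does not by itself explain residue diving, because the exact ALM cannot enter it. The proximal term that separates ADMM from the projected ALM makes the method terminate, within a polynomial number of iterations. The weight of this term need not grow with the penalty, so the guarantee does not require the increasing damping that \cite{WHX} identifies as the drawback of ADMM. For convex feasibility problems, Slater's condition alone makes the Douglas--Rachford method superlinear, and one polyhedral set makes it finite.

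Three questions are not answered here.
\begin{itemize}
\item \emph{Inexact subproblems.} Our results concern exact iterations, and Theorem~\ref{thm:main} counts outer iterations only. By Proposition~\ref{prop:alm}, a run of \texttt{ManiDSDP} that enters the locking region must do so through an inexact step. We do not prove that its inner errors have this effect.
\item \emph{Sharper bounds.} The thresholds in \eqref{eq:param} and the exponents in Theorem~\ref{thm:main} have not been optimized, and Theorem~\ref{thm:dr} gives no iteration bound. Is there one that is polynomial in the dimension and in $\|z_0-\bar x\|/r$ when $A$ is affine?
\item \emph{Solutions of higher rank.} Section~\ref{sec:main} uses that the solution is a vertex of $\cM$. It does not cover the rank-two solutions of the unit-modulus complex quadratic programs in \cite{WHX}.
\end{itemize}

\end{document}
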